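# The Approximability of Covering a Graph of Large Girth by Vertex-Disjoint Paths of Maximum Total Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a weighted graph of girth at least $g$ can be covered by vertex-disjoint paths of maximum total weight. The classical method finds a heaviest family of disjoint paths and cycles, and drops the lightest edge of each cycle. Its performance-ratio is $1-1/g$. We show that, unless P = NP, this loss of $1/g$ is asymptotically optimal for directed graphs, and that it is not optimal for undirected graphs.

First, there is a constant $c$ such that for every $g\ge2$ the ratio $1-1/(g+c\log g)$ is NP-hard to achieve on directed graphs, even with in- and out-degrees at most 2. Second, under this degree bound the logarithmic term has the right order: for every sufficiently large fixed $g$, we achieve $1-1/(g+c'\log g)$ in polynomial time. Under any fixed degree bound, a randomized algorithm gains a term of order $\sqrt{\log g}$. Finally, for undirected graphs and $g\ge1280$ we achieve $1-(1-\delta)/g$, and show that $1-\delta'/g$ is NP-hard, for absolute constants $\delta,\delta'>0$.

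## 1. Introduction

Consider a directed or undirected graph $G=(V,E)$, without loops or parallel edges, with weights $w:E\to\mathbb Z^+$. A *relaxed cover* is a set of edges that forms vertex-disjoint paths and cycles. A *cover* is a relaxed cover without cycles, untouched vertices being regarded as one-vertex paths. We write $\beta=\beta(G)$ for the maximum weight of a cover and $\sigma=\sigma(G)$ for the maximum weight of a relaxed cover. An algorithm has *performance-ratio* $r$ if it always finds a cover of weight at least $r\beta$. The *girth* of $G$ is the least number of edges on a cycle. In a directed graph, paths and cycles are directed. Logarithms are to base 2.

Suppose that the girth is at least $g$, and let $m(Z)$ be the least weight on a cycle $Z$. To *break* a relaxed cover $M$ is to delete a lightest edge from each of its cycles. The resulting cover has weight

$$\mathrm{val}(M)=\Big(1-\frac1g\Big)w(M)+\frac{\mathrm{ex}(M)}g,\qquad\text{where}\quad \mathrm{ex}(M)=w(M)-g\sum_{Z\subseteq M}m(Z)\ge0. \tag{1}$$

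A relaxed cover of weight $\sigma$ can be found in polynomial time, so breaking it achieves the ratio $1-1/g$.

Fisher, Nemhauser and Wolsey [9] used this method for the maximum traveling salesman problem. Moran, Newman and Wolfstahl [16], motivated by code optimization and the mapping of parallel programs, used it for covers. They obtained the ratio $2/3$ for graphs and directed graphs of girth at least 3, observed that the method is exact on acyclic directed graphs, and asked for better ratios and for an approximation scheme.

Later work on the traveling salesman formulation reached $4/5$ in the undirected case [7], and $2/3$ and then $7/10$ in the directed case [12, 17]. There is no approximation scheme unless P = NP [2, 18], but the known lower bounds are far from these ratios. For example, the directed bound of [13] is $203/204$. Relaxed covers without short cycles are studied in [5, 6, 15], and the parameterized complexity of long cycles in directed graphs of large girth in [11]. We know of no earlier ratio better than $1-1/g$ for large $g$, and of no lower bound matching it.

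We ask how much of the loss $1/g$ is unavoidable. Write a ratio as $1-1/(g+f)$, so that the classical method has $f=0$. The table gives our results for sufficiently large fixed $g$. Degree bounds refer to both in-degrees and out-degrees.

| Graphs of girth at least $g$ | Achievable $f$ | NP-hard $f$ |
|---|---|---|
| directed | $0$ (classical) | $O(\log g)$ (Theorem 1) |
| directed, degrees $\le2$ | $\Omega(\log g)$ (Theorem 2) | $O(\log g)$ (Theorem 1) |
| directed, degrees $\le\Delta$, fixed $\Delta\ge2$ | $\Omega(\sqrt{\log g}/\Delta)$, randomized (Theorem 3) | $O(\log g)$ (Theorem 1) |
| undirected | $\Omega(g)$ (Theorem 4) | $O(g)$ (Theorem 5) |

In particular, unless P = NP, the best ratio for directed graphs is $1-1/g+O(g^{-2}\log g)$. The results concern large girth, and do not improve the known bounds for $g=2$ or $3$.

Several ingredients come from elsewhere. The lower bound uses permutation branching programs [3], reversal of a computation [4], and a union bound of the kind used for dispersers [21]. Raising the girth by inserting long paths appears in [11]. The algorithms use the joining of cycles by a matching [18], consistent local distributions [20], and local search with an auxiliary potential [14].

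## 2. A Lower Bound for Covering Directed Graphs

Give each vertex of a directed graph an *in-port* and an *out-port*, and let the edge $(u,v)$ join the out-port of $u$ to the in-port of $v$. The matchings of this bipartite *port graph* are exactly the relaxed covers.

Informally, we represent a constraint by a path of $g$ light edges followed by a network of $O(\log g)$ heavy edges. The network leads the path back to its own beginning unless the constraint is satisfied.

We start from the following problem. Take a 3-CNF formula in which each clause has three distinct variables and each variable occurs in five clauses. Let $H$ be the bipartite graph that joins an $\ell$-tuple of clauses to an $\ell$-tuple of variables when, for every $i$, the $i$-th variable occurs in the $i$-th clause. Its degrees are $3^\ell$ and $5^\ell$. A *labeling* gives $3\ell$ bits to each tuple of clauses and $\ell$ bits to each tuple of variables. An edge is *satisfied* if, in every coordinate, the three bits satisfy the clause and agree with the bit of the variable.

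**Fact** [2, 8, 19]**:** There is $\alpha>0$ such that, for every fixed $\ell$, it is NP-hard to distinguish the case that some labeling satisfies all edges of $H$ from the case that every labeling satisfies at most a fraction $2^{-\alpha\ell}$ of them.

Each bit will be stored along a line, which a cover may cut at constant cost. The first lemma limits the benefit of such cuts.

Consider $D$ *tests* and $k$ *lines*, each line being a sequence of $2D$ *positions*. An *arrangement* distributes the positions so that each test has a first and a second position on each line. A *filling* puts a bit in every position, and so each test reads two words of length $k$. A *change* is a pair of consecutive positions on a line that hold different bits.

**Lemma 1:** Let $0<s<1$ and $0<\tau\le s^3/(54k^2)$. For all sufficiently large $D$ there is an arrangement with the following property. For every filling, say with $t$ changes, there is a list $\Lambda$ of at most $1/\tau$ words such that at most $sD+t/2$ tests read two equal words outside $\Lambda$.

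**Proof:** Distribute the positions uniformly at random, independently for each line. Fix a filling, and let $p_i$ be the fraction of ones on line $i$. Let $\mu$ be the product distribution on words with these marginals, and put $\Lambda=\{z:\mu(z)\ge\tau\}$. Put $r=sD+t/2$. We may assume $r\le D$.

Suppose first that all $2D$ words were drawn independently from $\mu$. Each test would read two equal words outside $\Lambda$ with probability $\sum_{z\notin\Lambda}\mu(z)^2\le\tau$. By the Chernoff bound, at least $r$ tests would do so with probability at most $(3\tau D/r)^r\le(3\tau/s)^r$.

The actual distribution is this independent one, conditioned on each line $i$ having exactly $2Dp_i$ ones. That is the most likely number of ones, so the condition has probability at least $(2D+1)^{-k}$.

Since $t\le2r\le2Dk$, the number of fillings with $t$ changes is at most

$$2^k\binom{2Dk}{t}\le2^k\Big(\frac{3Dk}{r}\Big)^{2r}\le2^k\Big(\frac{3k}s\Big)^{2r}.$$

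As $27k^2\tau/s^3\le1/2$, the arrangement fails with probability at most $2^k(2D+1)^k\sum_{t\ge0}2^{-sD-t/2}$. This is less than 1 for large $D$. ∎

A *program* is a sequence of *switches* that move a token among *tracks*. Each switch names two tracks. A *fixed* switch always exchanges them, and a *controlled* switch exchanges them when a specified variable equals 1. The reversed sequence $A^{-1}$ undoes the program $A$.

**Lemma 2:** For every CNF formula with $j$ clauses, each of at most three literals, there is a program of $O(j)$ switches in which a token starting on track 0 ends on track 0 exactly when the formula is false. Every variable of the formula controls a switch.

**Proof:** An exchange conditioned on a negated variable is a controlled switch followed by a fixed one. For a clause $K$, let $A_K$ exchange tracks $0$ and $i$ if the $i$-th literal is true, for each $i$ in turn. Let $B_K$ consist of $A_K$, a fixed exchange of track 0 with a new track $d_K$, and $A_K^{-1}$. Then $B_K$ takes a token from track 0 to track 0 if $K$ is true, and to $d_K$ otherwise. It does not move a token on $d_{K'}$ for $K'\ne K$.

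Hence the concatenation $B$ of all the $B_K$ returns the token to track 0 exactly when the formula is true. The required program is $B$, a fixed exchange of track 0 with one more new track, and $B^{-1}$. ∎

Fix $g\ge2$. Put $s=1/(6g)$ and $\tau=s^3/(54(3\ell)^2)$, where $\ell$ is the least positive integer for which $2^{-\alpha\ell}\le s\tau^2$. Then $\ell=O(\log g)$.

**Construction**

**Input:** The graph $H$ with its constraints.

**Output:** A weighted directed graph $G$.

**Method:**

1. Replace each edge of $H$ by the same large constant number of copies, called tests. Let $N$ be the number of tests. Give each vertex of $H$ one line for each bit of its label, arranged for its incident tests as in Lemma 1.

   (\* The arrangements have constant size and are found by exhaustive search. \*)

2. Say that a test *passes* if it reads two equal words at each of its ends, and these two labels satisfy its edge. This is a CNF formula with $O(\ell)$ clauses of at most three literals, in which all the positions of the test occur. Take its program from Lemma 2.

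3. For each test, create an initial vertex on each track and process the switches in order. If the two tracks of a switch currently end at $a$ and $b$, extend them by new vertices $a'$ and $b'$, and add the edges $(a,b')$ and $(b,a')$. For a controlled switch, also add a vertex $z$ and the edges $(a,z),(z,a'),(b,b')$.

4. For each test, add a *return path* of $g$ edges from the last vertex of track 0 to its first vertex.

5. For each line, list the switches controlled by its positions, in the order of the positions, and regard the list as cyclic. For consecutive switches with vertices $z$ and $z^*$, add new vertices $x,y$ and the edges $(z,x),(y,x),(y,z^*)$.

6. Give weight 1 to the edges of the return paths, and weight 3 to all other edges.

**Theorem 1:** There is a constant $c$ such that for every fixed $g\ge2$ it is NP-hard to distinguish

$$\beta=\sigma\qquad\text{from}\qquad\beta<\Big(1-\frac1{g+c\log g}\Big)\sigma$$

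in directed graphs of girth at least $g$. This holds even with in- and out-degrees at most 2 and weights in $\{1,3\}$.

**Proof:** The construction takes polynomial time and respects the degree bound. The vertices added in step 5 are sinks and sources, and the edges of step 3 go forward in their program. Thus every cycle contains a return path, and the girth is at least $g$.

In the port graph, the edges of the return paths and of the fixed switches are isolated. The other edges form one even cycle for each line, to which each switch contributes the eight consecutive edges

$$(a,z),\ (a,b'),\ (b,b'),\ (b,a'),\ (z,a'),\ (z,x),\ (y,x),\ (y,z^*).$$

The odd-numbered edges keep the token on its track, and the even-numbered edges exchange the tracks. A relaxed cover has weight $\sigma$ exactly when it matches every non-isolated port. In particular, $\sigma\le N(g+c_1\ell)$ for an absolute constant $c_1$.

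Assume first that some labeling satisfies all edges of $H$. Take all the isolated edges. On the cycle of each line, take the odd-numbered edges if its bit is 0 and the even-numbered edges otherwise. This relaxed cover has weight $\sigma$. Every test passes, so each return path leads to the end of a track other than 0, which is a sink. Hence there is no cycle, and $\beta=\sigma$.

Assume next that every labeling satisfies at most a fraction $2^{-\alpha\ell}$ of the edges. Consider any filling of all the lines, with $t$ changes in total, and take the lists of Lemma 1. Choosing labels at random from the lists shows that at most a fraction $2^{-\alpha\ell}/\tau^2\le s$ of the edges are satisfied by a pair of listed words. Each test has two ends, so

$$\text{at most }3sN+t/2\text{ tests pass.} \tag{2}$$

Let $S$ be a cover. Suppose that it omits $u_1$ edges of return paths, and leaves unmatched $u_3$ ports incident to edges of weight 3. Then $\sigma-w(S)=u_1+\frac32u_3$.

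Let a fixed switch *own* its four ports. Let a controlled switch own the eight ports that follow its eight edges along the cycle. No port is owned twice. Fill each position with 0 if the first switch it controls has its edge $(a,z)$ in $S$, and with 1 otherwise.

If all the ports owned by the switches of a position are matched, then $S$ alternates along that part of the cycle. In this case these switches act according to the bit of the position, and the next position has the same bit. Therefore $t\le u_3$.

All but at most $u_1+u_3$ tests have their whole return path in $S$ and all the ports of their switches matched. In such a test $S$ contains the route of the token. Since $S$ has no cycle, the test passes. By (2),

$$N\le u_1+u_3+3sN+u_3/2,$$

that is, $\sigma-w(S)\ge(1-\frac1{2g})N$. Hence $\sigma-\beta\ge\sigma/(g+1+2c_1\ell)$, and the theorem follows from $\ell=O(\log g)$. ∎

Since $\sigma$ is computable in polynomial time, the ratio $1-1/(g+c\log g)$ is NP-hard to achieve.

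## 3. A Reduction Procedure for Directed Graphs of Bounded Degree

In Sections 3–5, $G$ is directed, has girth at least $g$, and has in- and out-degrees at most $\Delta$. Put $U=\sigma/g$, and call a cycle *short* if it has fewer than $2g$ edges. For an edge $e$ of a given relaxed cover, let $d(e)=w(e)-m(Z)$ if $e$ lies on a short cycle $Z$ of that relaxed cover, and let $d(e)=w(e)$ otherwise.

Both directed algorithms begin with the following procedure. It either improves on the classical method directly, or confines all remaining choices to a light set of edges.

**Procedure Reduce**

**Input:** $G$ and $w$.

**Output:** Relaxed covers $C$ and $C^*$, a subgraph $G'$, and a set $F$ of its edges.

**Method:**

1. Find a relaxed cover $C$ of weight $\sigma$. For $f\notin C$, let $\gamma(f)$ be $w(f)$ minus the sum of $d(e)$ over the edges $e\in C$ that share a port with $f$.

2. Call $f\notin C$ a *link* if $\gamma(f)>0$ and some short cycle of $C$ contains exactly one end of $f$. Two links *conflict* if they share a port or meet a common short cycle of $C$. Color the links greedily with $8g\Delta$ colors so that conflicting links get different colors.

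   (\* A link conflicts with fewer than $8g\Delta$ others. \*)

3. Let $Y$ be a color class maximizing $\Gamma=\gamma(Y)$. Obtain $C^*$ from $C$ by adding $Y$ and removing the edges that share a port with $Y$.

4. Call $e\in C$ *firm* if $w(e)$ exceeds twice the total weight of the other edges that share a port with it. Obtain $G'$ by deleting these other edges, for every firm $e$. Let $F$ be the set of edges of $G'$ that are not firm.

**Lemma 3:** For every $q>0$, either $\mathrm{val}(C^*)\ge(1-\frac1{g+q})\beta$, or

$$w(F)\le120\Delta qU\qquad\text{and}\qquad\beta(G')\ge\sigma-4qU/g. \tag{3}$$

**Proof:** A short cycle $Z$ met by $Y$ loses exactly one edge $e$, of weight $d(e)+m(Z)$, and becomes the initial or final part of a path. Thus no link lies on a cycle of $C^*$, and all cycles of $C^*$ are cycles of $C$. It follows that $\mathrm{val}(C^*)\ge\mathrm{val}(C)+\Gamma$. If the first alternative fails, (1) gives

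$$\Big(1-\frac1g\Big)(\sigma-\beta)+\frac{\mathrm{ex}(C)}g+\Gamma<\frac{qU}g.$$

Hence $\sigma-\beta\le2qU/g$ and $\mathrm{ex}(C)+g\Gamma\le qU$.

We now bound $w(E\setminus C)$. A cycle that is not short contributes at least half its weight to $\mathrm{ex}(C)$. Therefore

$$d(C)+\sum_{Z\text{ short}}(|Z|-g)m(Z)\le2\,\mathrm{ex}(C).$$

The sum of $\gamma$ over all links is at most $8g\Delta\Gamma$. By the maximality of $C$, an edge with no end on a short cycle has $\gamma\le0$, and a chord of a short cycle $Z$ has $\gamma\le2m(Z)$.

To count the chords of $Z$, associate with each chord the arc of $Z$ from its tail to its head. This arc has at least two edges. Repeatedly choose a longest arc that is edge-disjoint from those already chosen. Replacing the chosen arcs by their chords leaves a cycle of length at least $g$, so their total length is at most $2(|Z|-g)$. Every arc overlaps a chosen arc that is at least as long, so the union of all the arcs has at most $6(|Z|-g)$ edges. Thus $Z$ has at most $6\Delta(|Z|-g)$ chords. Altogether,

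$$w(E\setminus C)\le8g\Delta\Gamma+12\Delta\sum_{Z\text{ short}}(|Z|-g)m(Z)+2\Delta\,d(C)\le24\Delta qU.$$

The edges of $C$ that are not firm weigh at most $4w(E\setminus C)$ in total. This proves the bound on $w(F)$.

Finally, let $X$ be the set of edges of an optimal cover that are deleted in step 4. Replacing $X$ by the firm edges that share a port with it gives a relaxed cover of weight at least $\beta+w(X)$. Hence $w(X)\le\sigma-\beta$, and $\beta(G')\ge\sigma-2(\sigma-\beta)$. ∎

We next express $\mathrm{ex}$ through local events. A *unit* is a pair $(e,\lambda)$, where $e$ is an edge of $G'$ and $\lambda\in\{1,\dots,w(e)\}$. Let $M_\lambda$ be the set of edges of $M$ of weight at least $\lambda$. The unit $(e,\lambda)$ is *open* in $M$ if $e\in M$ and $e$ lies on no short cycle of $M_\lambda$. Let $\mathrm{op}(M)$ be the number of open units.

The value $\mathrm{ex}(M)$ is the sum, over $\lambda$, of $|M_\lambda|$ minus $g$ times the number of cycles of $M_\lambda$. In this sum a short cycle contributes at least 0, and any other component contributes at least half its length. Therefore

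$$\mathrm{val}(M)\ge\Big(1-\frac1g\Big)w(M)+\frac{\mathrm{op}(M)}{2g}. \tag{4}$$

Let $P$ be a cover of $G'$, and let $(e,\lambda)$ be a unit with $e\in P$. Walk along $P_\lambda$ from the tail of $e$ until the path ends or $2g$ vertices have been visited. Let $R_P(e,\lambda)$ be the set of edges of $G'$ of weight at least $\lambda$ that leave the visited vertices. We use two properties.

- **(a)** If a relaxed cover $M$ of $G'$ agrees with $P$ on $R_P(e,\lambda)$, then $(e,\lambda)$ is open in $M$. Indeed, the same walk occurs in $M_\lambda$.
- **(b)** An edge $f$ belongs to $R_P(e,\lambda)$ for at most $2g\,w(f)$ units. Indeed, $\lambda\le w(f)$, and $e$ starts fewer than $2g$ steps before the tail of $f$ on $P$.

Our goal, when (3) holds for a suitable $q\le\log g$, is a random relaxed cover $M$ of $G'$ with

$$\mathbb E\,w(M)\ge\sigma-g^{-1/3}(\log g)U\qquad\text{and}\qquad\mathbb E\,\mathrm{op}(M)\ge g^{-1/4}\sigma/4. \tag{5}$$

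The right side of (4) then has expectation at least $(1-\frac1g)\sigma+(g^{-1/4}/8-g^{-1/3}\log g)U$. For large $g$ this is at least

$$\Big(1-\frac1g\Big)\sigma+\frac{qU}g\ge\Big(1-\frac1{g+q}\Big)\beta.$$

So, by Lemma 3, breaking the better of $C^*$ and $M$ achieves the expected ratio $1-1/(g+q)$.

## 4. An Approximation Algorithm for Directed Graphs of Degree Two

Let $\Delta=2$, so that $F$ forms paths and cycles in the port graph. By bipartite matching duality, the ports of $G'$ have values $y(p)\ge0$, of total $\sigma$, such that the sum $y(e)$ over the two ports of any edge $e$ is at least $w(e)$. Every relaxed cover $M$ of $G'$ satisfies

$$\sigma-w(M)=\sum_{e\in M}\big(y(e)-w(e)\big)+\sum_{p\text{ unmatched}}y(p). \tag{6}$$

All terms vanish for $M=C$. In particular, $\sum_{e\in F}y(e)\le2w(F\cap C)\le2w(F)$.

**Algorithm I**

**Input:** A weighted directed graph of girth at least $g$, with in- and out-degrees at most 2.

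**Output:** A cover.

**Method:**

1. Run Reduce, compute $y$, and put $L=\lceil g^{1/3}\rceil$.

2. Split each component of $F$ in the port graph that has at least $L$ edges into segments of between $L$ and $2L$ edges. Remove an edge of least $y(e)$ from each segment, and let $X_0$ be the set of removed edges. Call the components of $F\setminus X_0$ *pieces*.

   (\* A piece has fewer than $4L$ edges, and $\sum_{e\in X_0}y(e)\le2w(F)/L$. \*)

3. For each piece $K$ put $\theta_K=w(K)/L^2$. Call a port $p$ of $K$ *cheap* if $y(p)\le\theta_K$ or $p$ is incident to $X_0$. Call a matching of $K$ *admissible* if its edges satisfy $y(e)-w(e)\le\theta_K$ and it leaves only cheap ports unmatched.

   (\* $C\cap K$ is admissible. \*)

4. Independently for each piece $K$, draw an admissible matching $M_K$ as in Lemma 4. Let $M$ consist of these matchings and the firm edges.

5. Break $C^*$ and $M$, and output the heavier cover.

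**Lemma 4:** One can draw an admissible matching $M_K$ with the following property. For every admissible matching $P$ there is $h:K\to[0,\infty)$ with $\sum_e w(e)h(e)\le8w(K)$ such that, for every $R\subseteq K$,

$$\Pr[M_K\text{ agrees with }P\text{ on }R]\ge2^{-h(R)}.$$

**Proof:** Number the edges of $K$ in order as $e_1,e_2,\dots$. Admissibility is a conjunction of conditions on single edges and on pairs of adjacent edges.

First decide whether $e_1$ is used, uniformly among the possibilities that occur in admissible matchings. Fix every edge whose status is then forced. The other edges form intervals. Each of them can take either status, so the only remaining conditions are between adjacent edges of one interval. We treat the intervals independently.

Define the *phase* of $e_i$ to be $i+1$ modulo 2 if it is used, and $i$ modulo 2 otherwise. Define the *type* of the port between $e_i$ and $e_{i+1}$ to be $i+1$ modulo 2. The remaining conditions say that, from left to right, the phase may change only at a cheap port, and only to the type of that port.

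Split the interval into *runs* as follows. Scan from the left, and end the current run at the first cheap port whose type differs from that of an earlier cheap port inside the run. This port is a *separator*, and belongs to no run. The cheap ports inside a run have a common type. Every run but the last has at least one of them, and is followed by a separator of the opposite type. The cheap ports of a run divide it into *blocks*.

Make the following independent choices.

- Choose the initial phase of the interval uniformly.
- Select each separator with probability $1/2$.
- In each run that has cheap ports, with probability $1/2$ select one of them. It is chosen with probability proportional to the total weight of its two adjacent blocks.

Now scan from the left, setting the phase to the type of each selected port as it is passed. The result is admissible.

Fix $P$, and consider the runs that arise when the decision on $e_1$ agrees with $P$. This happens with probability at least $1/2$. The phase of $P$ changes at most once in a run $J$. If it changes at the port $p$, then for $e\in J$ let $\mu(e)$ be the total weight of the edges from $e$ to $p$, including $e$, and put

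$$h(e)=5+\log\frac{w(J)}{\mu(e)}.$$

Put $h(e)=5$ for all other edges. On each side of $p$, the sum of $w(e)\log(w(J)/\mu(e))$ is at most $\int_0^{w(J)}\log(w(J)/x)\,dx<\frac32w(J)$. This gives $\sum w(e)h(e)\le8w(K)$.

For each run $J$ that meets $R$, we impose two requirements.

The first concerns the choice inside $J$. If $P$ does not change phase in $J$, we require that no port of $J$ be selected. This has probability at least $1/2$. Otherwise, take $e\in R\cap J$ with no other edge of $R$ between $e$ and $p$. We require that a port between $e$ and $p$, possibly $p$ itself, be selected. The blocks adjacent to these ports contain all the edges from $e$ to $p$, so this has probability at least $\mu(e)/(4w(J))$.

The second requirement makes the initial phase of $J$ correct, and has probability at least $1/4$. If $J$ is the first run of its interval, we require the correct initial choice. Otherwise, let $J'$ be the preceding run and $t$ the type of its cheap ports.

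- If $P$ begins $J$ in phase $1-t$, we require that the separator be selected.
- If $P$ begins $J$ in phase $t$, then it also ends $J'$ in phase $t$. We require that the separator not be selected. If $J'$ does not meet $R$, we also require that some port of $J'$ be selected.

By induction from the left, these requirements give the correct phase at both ends of every run that meets $R$, and on all of $R$. They concern distinct independent choices. For each such run, their joint probability is at least $2\cdot2^{-h(e)}$ for some $e\in R\cap J$. Multiplying these bounds, together with the factor $1/2$ for $e_1$, proves the lemma for nonempty $R$. The empty case is trivial. ∎

**Theorem 2:** For all sufficiently large $g$, Algorithm I has expected ratio at least $1-1/(g+2^{-17}\log g)$ on directed graphs of girth at least $g$ with in- and out-degrees at most 2. For each such fixed $g$, this ratio can be achieved deterministically in polynomial time.

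**Proof:** Put $q=2^{-17}\log g$. We assume (3), so that $w(F)\le240qU$, and we prove (5). By (6), every outcome satisfies

$$\sigma-w(M)\le\frac{2w(F)}L+\sum_K8L\theta_K\le\frac{10w(F)}L\le g^{-1/3}(\log g)U.$$

Let $P$ be an optimal cover of $G'$. Call a piece $K$ *bad* if $P\cap K$ is not admissible. Such a piece contributes more than $\theta_K$ to (6) for $P$, so the bad pieces weigh at most $4L^2qU/g$ in total. The firm edges outside $P$ could be added to it as a relaxed cover, so they weigh at most $4qU/g$. Let $X$ consist of these firm edges, the bad pieces and $X_0$. Then $w(X)=O(qg^{-1/3})U\le U/16$ for large $g$.

On the other pieces take $h$ from Lemma 4, and put $h=0$ elsewhere. The cover $P$ has $w(P)\ge\sigma/2$ units. By (b), at most $2g\,w(X)\le\sigma/8$ of their sets $R_P(e,\lambda)$ meet $X$. Again by (b),

$$\sum_{(e,\lambda)}h\big(R_P(e,\lambda)\big)\le2g\cdot8w(F)\le3840\,q\sigma.$$

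So at most $\sigma/8$ units have $h(R_P(e,\lambda))>30720\,q$, and $30720\,q\le\frac14\log g$. At least $\sigma/4$ units remain. By Lemma 4, independence and (a), each of them is open in $M$ with probability at least $g^{-1/4}$. This proves (5).

We turn to the complexity. For fixed $g$ the pieces have bounded size, so the distribution of each $M_K$ can be tabulated. Whether $(e,\lambda)$ is open depends on boundedly many pieces, and only boundedly many ranges of $\lambda$ need be distinguished for each $e$. Conditional expectations of the right side of (4) are therefore computable in polynomial time. Fixing the matchings $M_K$ one at a time, without decreasing this expectation, gives the deterministic algorithm. ∎

## 5. An Approximation Algorithm for Directed Graphs of Bounded Degree

For larger degrees, the port graph cannot in general be cut cheaply into small pieces. We instead make random local exchanges, guided by a linear program. Put $k=\lfloor\sqrt{(\log g)/40}\rfloor$ and $\varepsilon=g^{-1/3}$, and let $\oplus$ denote symmetric difference.

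**Algorithm II**

**Input:** A weighted directed graph of girth at least $g$, with in- and out-degrees at most $\Delta$.

**Output:** A cover.

**Method:**

1. Run Reduce. For each vertex $v$, let $E_v$ be the set of edges of $G'$ with both ends within distance $5g$ of $v$, ignoring directions.

2. Find, for every $v$, a distribution $\pi_v$ on the covers contained in $E_v$, such that any $\pi_u$ and $\pi_v$ induce the same distribution on $E_u\cap E_v$. Subject to this, maximize $w\cdot x$, where $x_e$ is the common probability of the edge $e$.

   (\* This is a linear program, and $w\cdot x\ge\beta(G')$. \*)

3. Put $M\leftarrow C$ and $n=2k|F|$. Perform $n$ rounds of the following.
   - Pick at most one edge $f\in F$, each with probability $1/n$. If none is picked, end the round.
   - Draw $P$ from $\pi_v$, where $v$ is the tail of $f$. Obtain $P'$ by dropping each edge of $P\setminus M$ independently with probability $\varepsilon$.
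   - If $f$ lies in a component $K$ of $M\oplus P'$ in the port graph, and $|K|\le4g$, then with probability $1/|K|$ put $M\leftarrow M\oplus K$.

4. Break $C^*$ and $M$, and output the heavier cover.

**Theorem 3:** There is a constant $c''>0$ such that, for all sufficiently large $g$, Algorithm II has expected ratio at least $1-1/(g+c''\sqrt{\log g}/\Delta)$ on directed graphs of girth at least $g$ with in- and out-degrees at most $\Delta$. For fixed $g$ and $\Delta$ it runs in expected polynomial time.

**Proof:** For fixed $g$ and $\Delta$ the sets $E_v$ have bounded size, which gives the time bound. Put $q=k/(1920\Delta)$. We assume (3), so that $w(F)\le kU/16$, and we prove (5).

Throughout, $M$ is a relaxed cover containing all firm edges. Fix $M$ and a set $K\subseteq F$ of at most $4g$ edges that is connected in the port graph. Whether $K$ is a component of $M\oplus P'$ depends only on $K$ and the adjacent edges. By the consistency of the $\pi_v$, this event has the same probability $\kappa(K)$ whichever $f\in K$ was picked. Hence a round exchanges $K$ with probability $\kappa(K)/n$.

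Given $P$ with $f\in M\oplus P$, the probability that $f$ is dropped or that its component has more than $4g$ edges is at most

$$\varepsilon+2(1-\varepsilon)^g\le2\varepsilon. \tag{7}$$

Indeed, in the second case the next $g$ edges of $P\setminus M$ on one side of $f$ all survive.

Thus in one round an edge $f\in F\setminus M$ enters with probability at least $(x_f-2\varepsilon)/n$, and an edge $f\in F\cap M$ leaves with probability at most $(1-x_f)/n$. Since $w(M)\le\sigma$, the expected change in $w(M)$ is at least $(w\cdot x-\sigma-2\varepsilon w(F))/n$. The final expected weight is at least $\sigma-4qU/g-2\varepsilon w(F)$, which gives the first part of (5).

For the second part, take a unit $(e,\lambda)$ and draw $P$ from the distribution at the tail of $e$. If $e\in P$, call $(R,P\cap R)$ the *record* of the unit, where $R=R_P(e,\lambda)$. The expected number of records, over all units, is $w\cdot x\ge\sigma/2$. All records that might contain a given edge $f$ can be computed from a single draw at the tail of $f$. Hence (b) holds in expectation, also jointly with the event $f\notin P$. We discard three kinds of records.

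- *Records with $|R\cap F|>k$.* Their expected number is at most $2g\,w(F)/k\le\sigma/8$.
- *Records in which a firm edge of $R$ is outside $P$.* Raising $x$ to 1 on all firm edges leaves a fractional matching of the port graph, whose weight is at most $\sigma$. So their expected number is at most $2g\sum_{f\text{ firm}}w(f)(1-x_f)\le2g(\sigma-w\cdot x)\le\sigma/16$.
- *Other records of probability less than $2^{-k-5}$.* A record of neither previous kind is determined by at most $k$ successive binary answers, so a unit has at most $2^k$ of them. There are at most $\sigma+w(F)\le2\sigma$ units. So their expected number is at most $\sigma/16$.

At least $\sigma/4$ units therefore have a record $(R,A)$ that was not discarded. Fix one, and let $p\ge2^{-k-5}$ be its probability. By (a), it suffices to show that the final $M$ satisfies $M\cap R=A$ with probability at least $g^{-1/4}$.

Suppose that $M$ disagrees with $A$ on $f\in R$. Then $f\in F$. A draw at the tail of $f$ has $P\cap R=A$ with probability at least $p$. In that case, $M\oplus P'$ contains no edge of $R$ on which $M$ already agrees with $A$. Summing $\kappa(K)$ and using (7), a round reduces the number of disagreements with probability at least $p/(2n)$. On the other hand, a round changes $M\cap R$ with probability at most $k/n$.

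If $F$ is empty there are no disagreements. Otherwise, divide the rounds into $k$ groups of $n/k\ge2$ rounds, and note that $(1-k/n)^{n/k}\ge1/4$. A group that begins without disagreements ends without any with probability at least $1/4$. A group that begins with some reduces their number with probability at least

$$\frac nk\cdot\frac p{2n}\cdot\frac14=\frac p{8k}.$$

There are initially at most $k$ disagreements. So none remains with probability at least $(p/(8k))^k\ge2^{-10k^2}\ge g^{-1/4}$. ∎

## 6. An Approximation Algorithm and a Lower Bound for Undirected Graphs

The construction of Section 2 relies on cycles that share almost all their edges. In an undirected graph of large girth, two short cycles cannot do this, and the next algorithm exploits the difference.

In this section $G$ is undirected, $U=\sigma/g$, and a cycle is *short* if it has at most $3g/2$ edges. Define $d$ as in Section 3, with this notion of short. For a relaxed cover $M$, put $\xi=\mathrm{ex}(M)/g\le U$, and let $S$ be the sum of $m(Z)$ over its short cycles. Every component other than a short cycle contributes at least a third of its weight to $\mathrm{ex}(M)$. Hence

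$$d(M)\le3g\xi\qquad\text{and}\qquad w(M)\le gS+3g\xi. \tag{8}$$

**Algorithm III**

**Input:** A weighted undirected graph of girth at least $g\ge1280$.

**Output:** A cover.

**Method:**

1. Maximize $w\cdot x$ over the convex hull of the relaxed covers, subject to $\rho(Z):=\sum_{e\in Z}(1-x_e)\ge1$ for every cycle $Z$. Write $x$ as a convex combination of polynomially many relaxed covers.

2. Let $M$ be a relaxed cover of weight $\sigma$. Initially no cycle of $G$ is *marked*. Define
$$\Phi=w(M)+80\sum_{Z\text{ marked}}\frac{m(Z)}{\rho(Z)+639}.$$

3. For each $P$ in the combination, pair at each vertex as many edges of $M\setminus P$ as possible with edges of $P\setminus M$. This splits $M\oplus P$ into alternating trails. Number the edges of $P$ consecutively along each trail, and put $b=\lfloor g/16\rfloor$. For each residue modulo $b$ separately, delete the edges of $P$ with that residue, and call the remaining subtrails *moves*.

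4. To *apply* a move $K$, unmark the marked cycles that share an edge with $K$, mark the short cycles of $M$ that share an edge with $K$, and put $M\leftarrow M\oplus K$. If some move increases $\Phi$ by at least $U/(64|V|)$, apply it and return to step 3.

5. Break $M$ and output the resulting cover.

**Theorem 4:** Let $\delta=1/25000$. On undirected graphs of girth at least $g\ge1280$, Algorithm III runs in polynomial time and has ratio $1-(1-\delta)/g$.

**Proof:** We begin with the moves. A closed trail has at least $g$ edges, so it loses an edge for every residue. Every move has at most $4b\le g/4$ edges, and is therefore a path. If a move ends with an edge of $P$, that edge was unpaired at the end vertex, whose degree in $M$ is then less than 2. So applying a move gives a relaxed cover.

A move contains at most one edge of any short cycle $Z$ of $M$. Otherwise, its part between two successive edges of $Z$, together with the shorter arc of $Z$, would contain a cycle of length less than $g$.

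Consequently, a marked cycle $Z$ has exactly one edge $e$ outside $M$. A cycle of $M$ that shares an edge with $Z-e$ contains all of $Z-e$, and its remainder forms a cycle with $e$. It therefore has at least $2g-2$ edges, and is not short. Since new marks come from short cycles of $M$, the paths $Z-e$ are pairwise edge-disjoint, and $d=w$ on them. By (8),

$$T:=\sum_{Z\text{ marked}}m(Z)\le\frac{d(M)}{g-1}\le4\xi.$$

The potential starts at $\sigma$ and only increases, so at all times

$$\sigma\le\Phi\le w(M)+T/8\le w(M)+\xi/2. \tag{9}$$

Now consider the final $M$. Give each move a *rate* equal to the coefficient of its relaxed cover $P$ divided by $b$. The moves that contain $e$ have total rate $1-x_e$ if $e\in M$, and $(1-1/b)x_e$ otherwise. The sum of all rates is thus at most $2|V|$. So the sum of the changes in $\Phi$, weighted by rate, is at most $U/32$. We bound its three parts from below.

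- *Weight.* Put $D=\sum_{e\in M}w(e)(1-x_e)$. The changes in $w(M)$ contribute $(1-1/b)(w\cdot x-w(M))-D/b$. Since $w\cdot x\ge\beta$, this is at least $-(\sigma-\beta)-D/b$. We have $D\le\sum m(Z)\rho(Z)+d(M)$, where the sum is over the short cycles of $M$. Using $1/b\le20/g$, $\rho(Z)+639\le2g$ and (8), we get
$$\frac Db\le40\sum\frac{m(Z)\rho(Z)}{\rho(Z)+639}+60\xi.$$
- *New marks.* A short cycle $Z$ of $M$ is marked at total rate exactly $\rho(Z)$. This contributes $80\sum m(Z)\rho(Z)/(\rho(Z)+639)$.
- *Lost marks.* A marked cycle $Z$ is unmarked at total rate at most $\rho(Z)+1$. This costs at most $80T\le320\xi$.

Since $\rho(Z)\ge1$, these bounds give $U/32\ge S/16-(\sigma-\beta)-380\xi$. By (8) and (9), $S\ge U-4\xi$. Hence $(\sigma-\beta)+381\xi\ge U/32$. Finally, by (1) and (9),

$$\mathrm{val}(M)\ge\Big(1-\frac1g\Big)\sigma+\frac\xi2\ge\Big(1-\frac1g\Big)\beta+\frac{(\sigma-\beta)+\xi}2\ge\Big(1-\frac1g\Big)\beta+\frac U{64\cdot381}.$$

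As $U\ge\beta/g$, this proves the ratio.

For the complexity, one can optimize over relaxed covers by weighted matching, and find a violated cycle constraint by a shortest-cycle computation. Thus step 1 takes polynomial time by the equivalence of optimization and separation [10]. By (9), $\Phi\le\sigma+U/2$, so at most $32|V|$ moves are applied. ∎

The loss remains of order $1/g$.

**Theorem 5:** There is a constant $\delta'>0$ such that, for every fixed $g\ge3$, the ratio $1-\delta'/g$ is NP-hard to achieve on undirected graphs of girth at least $g$.

**Proof:** For some $\varepsilon_0>0$, it is NP-hard to find a vertex cover within $\varepsilon_0n$ of the minimum in an $n$-vertex cubic graph $H_0$ [1]. Let $H$ be obtained by subdividing every edge of $H_0$ twice. This increases the minimum by exactly $|E(H_0)|$, and vertex covers of $H$ translate back without increasing the additive error. Moreover, $H$ has a minimum vertex cover $X$ that contains just one of the two new vertices of each edge, and hence induces a forest.

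For each vertex of $H$, of degree $j$, take a path on $2j$ vertices with edges of weight 1. Call it a *gadget*. Call its $j$ odd-numbered edges *contacts*, and assign one to each incident edge of $H$. For each edge of $H$, join the ends of one of its contacts to the ends of the other by two disjoint *wires*, each a path of $g$ edges of weight 2. The resulting graph has girth at least $g$. We claim that

$$\beta=(4g+2)|E(H)|-|X|.$$

A missing wire edge can be added to any cover at the cost of at most two gadget edges: one to repair a degree and one to break a cycle. So we may assume that the cover contains all the wires. It then induces a matching on each gadget, and the only perfect matching of a gadget consists of its contacts. The gadgets whose matchings are not perfect form a vertex cover of $H$, since otherwise two contacts and two wires would form a cycle. This proves the upper bound, and converts a cover into a vertex cover.

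Conversely, take all the wires, the non-contact edges of the gadgets of $X$, and the contacts of the other gadgets. Suppose that this set contains a cycle. Replace each of its detours through a gadget outside $X$ by the corresponding contact in a gadget of $X$. A gadget is a path, so the resulting cycle visits at least two gadgets, and these form a subtree of the forest induced by $X$. At a leaf of this subtree, the cycle enters and leaves through the two ends of an unused contact. They have no other connection inside the gadget, a contradiction. This proves the claim.

Since $|E(H)|=9n/2$, the ratio $1-\delta'/g$ gives an additive error of at most $23\delta'n$. Take $\delta'=\varepsilon_0/23$. ∎

## 7. Summary

Unless P = NP, breaking a heaviest relaxed cover incurs asymptotically the least possible loss on directed graphs of large girth. With in- and out-degrees at most 2, the best polynomial-time ratio is $1-1/(g+\Theta(\log g))$. For undirected graphs it is $1-1/(g+\Theta(g))$.

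Two questions remain open. For directed graphs of larger degree, we have not determined the term added to $g$. It lies between the orders $\sqrt{\log g}$ and $\log g$ for bounded degrees, if randomization is allowed and NP has no efficient randomized algorithms. For unbounded degrees we have only the upper bound $O(\log g)$. For undirected graphs, the constants of Theorems 4 and 5 are far apart, and the exact coefficient of $1/g$ in the loss is unknown.
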